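# A short proof of the completability conditions for Dynamic Programming in Valuation-Based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three generic dynamic programming algorithms build solutions in a valuation algebra by extending tuples along a join tree. For minimally labeled covering join trees, Roca-Lacostena, Cerquides and Pouly characterized their correctness by conditions on products of two valuations, called projective and piecewise completability.

We give a short proof of this characterization from the axioms. It rests on one lemma, which serves all three algorithms, and it does not invoke the correctness of the Collect algorithm. It applies to any projection-closed set of valuations, under the convention, also used in the original proof, that the empty tuple solves every valuation with empty domain. One clause of the original statement is false: guaranteed non-empty piecewise completability is not necessary for Extend-To-Subtree to return a non-empty set of solutions. We give a counterexample, and show that this condition instead characterizes the success of every run of the single-solution algorithm. All other clauses are proved in full.

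## 1. Introduction

Many computational problems ask for values of a large number of variables that interact only in small groups. Dynamic programming [1, 2] handles them in two passes. The first summarizes subproblems, and the second uses the summaries to assign the variables a few at a time.

Mitten [4] and Shenoy [8] looked for algebraic axioms under which this method is correct for optimization. Pouly and Kohlas [5] moved to arbitrary valuation algebras and gave three algorithms for the second pass. Roca-Lacostena and Cerquides [6] found an error in that theory and proposed new sufficient conditions, which they lifted from products of two factors to longer products.

Roca-Lacostena, Cerquides and Pouly [7] then obtained conditions that are also necessary. Their main result, Theorems 5–9 of [7], says that projective completability governs the algorithm Extend-To-Global-Projection, and that piecewise completability and its variants govern Extend-To-Subtree and Single-Extend-To-Subtree.

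Their proof is the only one we know. It splits the tree at a node into descendants and non-descendants and projects the two resulting products. Following the domains through this computation takes four lemmas and a corollary on join trees [7, Appendices A and B.1]. The correctness theorem for Collect, imported from [5], is then needed to recognize one of the factors as the valuation stored at the node. Two more lemmas carry the decomposition over to the algorithms.

Here we split the tree into the nodes already visited and the rest, and we represent the rest by the messages that Collect has sent. Consecutive splits differ by one message, so a single use of the combination axiom leads from one to the next. The domain computation reduces to choosing a farthest node. This gives Lemma 1, which replaces all the auxiliary results just listed. No external theorem is used.

Several ingredients are not new. Absorbing a leaf into its parent is the classical step of Shenoy and Shafer [9]; see also [5] and [3, Section 4.3]. The loop invariant, the argument that projective completion loses no solution, and the two-node test for necessity come from [7]. The simplification lies in obtaining the required factorization, with its exact domains, directly from the messages.

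We prove Theorems 5–9 of [7] with one exception, statement 2 of Theorem 8, which we disprove and correct. We do not need the hypothesis of [7] that the set of valuations considered is combination-breakable. The applications to semirings in [7, Section 6] are not treated here.

Section 2 collects the definitions and Section 3 contains the proof. Section 4 gives the counterexample, and Section 5 concludes.

## 2. Background

We first recall valuation algebras, then join trees, and finally the three algorithms. The setting is that of [7].

### 2.1. Valuation algebras

Let $U$ be a finite set of variables. In a *valuation algebra* $(\Phi,U)$, each $\xi\in\Phi$ has a domain $d(\xi)\subseteq U$ and a projection $\xi^{\downarrow X}\in\Phi$ for each $X\subseteq d(\xi)$. Any two valuations have a combination $\xi\times\eta\in\Phi$. The axioms are:

- **A1.** Combination is associative and commutative.
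- **A2.** $d(\xi\times\eta)=d(\xi)\cup d(\eta)$.
- **A3.** $d(\xi^{\downarrow X})=X$.
- **A4.** $(\xi^{\downarrow Y})^{\downarrow X}=\xi^{\downarrow X}$ for $X\subseteq Y\subseteq d(\xi)$.
- **A5.** $(\xi\times\eta)^{\downarrow Z}=\xi\times\eta^{\downarrow Z\cap d(\eta)}$ for $d(\xi)\subseteq Z\subseteq d(\xi)\cup d(\eta)$.
- **A6.** $\xi^{\downarrow d(\xi)}=\xi$.

As in [7], there is an identity $e$ with $d(e)=\emptyset$, and an empty product equals $e$. A set $\Xi\subseteq\Phi$ is *projection-closed* if it contains all projections of its members.

### 2.2. Covering join trees and the Collect algorithm

A *join tree* is a finite tree with labels $\lambda(i)\subseteq U$ that have the *running intersection property*: $\lambda(i)\cap\lambda(j)\subseteq\lambda(h)$ whenever $h$ lies on the path from $i$ to $j$.

The tree *covers* a factorization $\phi=\phi_1\times\dots\times\phi_n$ if each factor is assigned to one node whose label contains its domain. Let $\psi_i$ be the product of the factors assigned to $i$, so that $\phi=\prod_i\psi_i$.

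Following Assumption 1 of [7], covering join trees are always *minimally labeled*. Writing $ne(i)$ for the set of neighbors of $i$, this means that

$$
\lambda(i)=d(\psi_i)\cup\bigcup_{j\in ne(i)-\{h\}}\bigl(\lambda(i)\cap\lambda(j)\bigr)\qquad\text{for every node } i \text{ and every } h\in ne(i).\tag{1}
$$

If the tree has a single node $i$, we read this as $\lambda(i)=d(\psi_i)$.

**Definition 1.** An *instance* for $\phi$ consists of a factorization of $\phi$, a rooted minimally labeled covering join tree for it, and a numbering $1,\dots,m$ of the nodes in which every node precedes its children.

Thus node $1$ is the root, and each $j\ge2$ has a parent $p_j<j$. The *separator* of $j$ is $s_j=\lambda(j)\cap\lambda(p_j)$. Working from the leaves upwards, Collect computes

$$
\psi'_i=\psi_i\times\prod_{j:\,p_j=i}\mu_j,\qquad\text{where}\quad \mu_j=(\psi'_j)^{\downarrow s_j}.\tag{2}
$$

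We have $d(\psi'_i)=\lambda(i)$, by (1) with $h=p_i$, or with any $h$ if $i$ is the root. In particular, the messages $\mu_j$ are defined.

### 2.3. Finding solutions by completing tuples

Each variable has a set of possible values. Let $\Omega_X$ be the set of tuples assigning values to the variables in $X$, with $\Omega_\emptyset=\{\diamond\}$. We write $\mathbf x^{\downarrow Y}$ for restriction and $\langle\mathbf x,\mathbf y\rangle$ for concatenation.

**Definition 2.** An *extension system* is a family of sets $W_\xi^X(\mathbf x)\subseteq\Omega_{d(\xi)-X}$, indexed by $\xi\in\Phi$, $X\subseteq d(\xi)$ and $\mathbf x\in\Omega_X$. The set of *solutions* of $\xi$ is $c_\xi=W_\xi^\emptyset(\diamond)$. For $X\subseteq Y\subseteq d(\xi)$ and $\mathbf x\in c_{\xi^{\downarrow X}}$, the family must satisfy

$$
W_\xi^X(\mathbf x)=\{\langle\mathbf y,\mathbf z\rangle\mid \mathbf y\in W_{\xi^{\downarrow Y}}^X(\mathbf x),\ \mathbf z\in W_\xi^Y(\langle\mathbf x,\mathbf y\rangle)\}.\tag{3}
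$$

By convention, $c_\xi=\{\diamond\}$ whenever $d(\xi)=\emptyset$.

The convention is implicit in [7], where it starts the induction in the proofs of Theorems 5, 7 and 9. It cannot simply be dropped: the family consisting of empty sets would then satisfy every condition below, although it produces no tuple.

Taking $X=\emptyset$ in (3), we see that for every $Y\subseteq d(\xi)$,

$$
\mathbf t\in c_\xi\quad\Longrightarrow\quad \mathbf t^{\downarrow Y}\in c_{\xi^{\downarrow Y}}\ \text{ and }\ \mathbf t^{\downarrow d(\xi)-Y}\in W_\xi^Y(\mathbf t^{\downarrow Y}).\tag{4}
$$

The set of *completions* of $A\subseteq\Omega_X$ to a valuation $\xi$ with domain $Y$ is

$$
CO(A,\xi)=\{\langle\mathbf x,\mathbf z\rangle\mid\mathbf x\in A,\ \mathbf z\in W_\xi^{X\cap Y}(\mathbf x^{\downarrow X\cap Y})\}\subseteq\Omega_{X\cup Y}.
$$

It is monotone in $A$, and $CO(\{\diamond\},\xi)=c_\xi$.

Given an instance for $\phi$, each algorithm in Table 1 performs its step for $k=1,\dots,m$ and returns the final value.

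| Algorithm | Start | Step $k$ |
|---|---|---|
| Extend-To-Global-Projection | $c=\{\diamond\}$ | $c\leftarrow CO(c,\phi^{\downarrow\lambda(k)})$ |
| Extend-To-Subtree | $c=\{\diamond\}$ | $c\leftarrow CO(c,\psi'_k)$ |
| Single-Extend-To-Subtree | $\mathbf x=\diamond$ | $\mathbf x\leftarrow$ any element of $CO(\{\mathbf x\},\psi'_k)$ |

*Table 1: The three generic algorithms.*

A run of the last algorithm *succeeds* if there is an element to choose at every step and the final tuple lies in $c_\phi$.

## 3. Proving the completability conditions

We begin with the lemma on which the proof rests. We then state the completability properties and show that they are sufficient and necessary, treating the three algorithms together.

### 3.1. The factorization lemma

Fix an instance for $\phi$. The variables assigned in the first $k$ steps form the set

$$X_k=\lambda(1)\cup\dots\cup\lambda(k),\qquad X_0=\emptyset .$$

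For $1\le k\le m$, let $\alpha_k$ combine the valuations at the nodes before $k$ with the messages those nodes receive from nodes after $k$:

$$
\alpha_k=\prod_{i<k}\psi_i\ \times\prod_{j:\,p_j<k<j}\mu_j .
$$

**Lemma 1.** *In any instance for $\phi$ we have $d(\phi)=X_m$ and, for $1\le k\le m$,*

$$
d(\alpha_k)=X_{k-1}\qquad\text{and}\qquad\phi^{\downarrow X_k}=\alpha_k\times\psi'_k .
$$

*Proof.* Every factor of $\alpha_k$ has its domain inside $X_{k-1}$. Conversely, let $u\in X_{k-1}$. Among the nodes $i<k$ with $u\in\lambda(i)$, choose one farthest from $k$ in the tree. Apply (1) to $i$, taking for $h$ its neighbor on the path to $k$. Then either $u\in d(\psi_i)$, or $u\in\lambda(j)$ for a neighbor $j$ of $i$ that is still farther from $k$. In the second case the choice of $i$ forces $j>k$, so $p_j=i<k<j$ and $u\in s_j=d(\mu_j)$. In both cases $u\in d(\alpha_k)$.

We prove the factorization by descending induction on $k$. Node $m$ has no children, so $\alpha_m\times\psi'_m=\prod_i\psi_i=\phi$. This gives $d(\phi)=X_m$ and, by A6, the case $k=m$.

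Suppose the factorization holds for some $k\ge2$. The parent $p_k$ precedes $k$ and lies on the path from $k$ to every earlier node. Hence $X_{k-1}\cap\lambda(k)=s_k$ by the running intersection property. By A4 and A5,

$$
\phi^{\downarrow X_{k-1}}=(\alpha_k\times\psi'_k)^{\downarrow X_{k-1}}=\alpha_k\times\mu_k=\alpha_{k-1}\times\psi'_{k-1}.
$$

The last equality only regroups factors: by (2), each side is the product of the $\psi_i$ with $i<k$ and the $\mu_j$ with $p_j<k\le j$. ∎

### 3.2. Completability properties

By Lemma 1, step $k$ of each algorithm deals with a product of just two valuations. The conditions of [7] concern exactly such products.

**Definition 3.** Each of the following properties *holds on* $\Xi\subseteq\Phi$ if its formula is true for every $\xi\in\Xi$ and every factorization $\xi=\xi_1\times\xi_2$ in $\Phi$, where $X=d(\xi_1)$ and $Y=d(\xi_2)$.

1. *Projective completability:* $CO(c_{\xi^{\downarrow X}},\xi^{\downarrow Y})\subseteq c_\xi$.
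2. *Piecewise completability:* $CO(c_{\xi^{\downarrow X}},\xi_2)\subseteq c_\xi$.
3. *Total piecewise completability:* $CO(c_{\xi^{\downarrow X}},\xi_2)=c_\xi$.
4. *Guaranteed non-empty piecewise completability:* $\emptyset\ne CO(A,\xi_2)\subseteq c_\xi$ whenever $\emptyset\neq A\subseteq c_{\xi^{\downarrow X}}$.

### 3.3. Sufficient conditions

The next result contains Theorems 5, 7 and 9 of [7].

**Theorem 1.** *Consider a valuation algebra with an extension system as in Definition 2, a projection-closed set $\Xi$, and an instance for some $\phi\in\Xi$.*

1. *Under projective completability on $\Xi$, Extend-To-Global-Projection returns $c_\phi$.*
2. *Under piecewise completability on $\Xi$, Extend-To-Subtree returns a subset of $c_\phi$.*
3. *Under total piecewise completability on $\Xi$, Extend-To-Subtree returns $c_\phi$.*
4. *Under guaranteed non-empty piecewise completability on $\Xi$, Extend-To-Subtree returns a non-empty subset of $c_\phi$, and every run of Single-Extend-To-Subtree succeeds.*

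*Proof.* Put $C_k=c_{\phi^{\downarrow X_k}}$, so that $C_0=\{\diamond\}$ and $C_m=c_\phi$. Apply Definition 3 to the valuation $\phi^{\downarrow X_k}=\alpha_k\times\psi'_k$. It lies in $\Xi$, and its two factors have domains $X_{k-1}$ and $\lambda(k)$. Using A4, the four hypotheses give, respectively,

- (a) $CO(C_{k-1},\phi^{\downarrow\lambda(k)})\subseteq C_k$;
- (b) $CO(C_{k-1},\psi'_k)\subseteq C_k$;
- (c) $CO(C_{k-1},\psi'_k)=C_k$;
- (d) $\emptyset\neq CO(A,\psi'_k)\subseteq C_k$ whenever $\emptyset\ne A\subseteq C_{k-1}$.

In (a) equality holds. Indeed, let $\mathbf t\in C_k$. By (4), $\mathbf t^{\downarrow X_{k-1}}\in C_{k-1}$ and $\mathbf t^{\downarrow\lambda(k)}\in c_{\phi^{\downarrow\lambda(k)}}$. Applying (4) to the latter solution with $Y=X_{k-1}\cap\lambda(k)$ gives $\mathbf t^{\downarrow\lambda(k)-Y}\in W^Y_{\phi^{\downarrow\lambda(k)}}(\mathbf t^{\downarrow Y})$. Hence $\mathbf t\in CO(C_{k-1},\phi^{\downarrow\lambda(k)})$.

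Now use induction on $k$, starting from $c=C_0$. After step $k$, the set $c$ equals $C_k$ in cases 1 and 3. It is a subset of $C_k$ in case 2, by monotonicity of $CO$, and a non-empty subset in case 4. Likewise, (d) with $A=\{\mathbf x\}$ shows that Single-Extend-To-Subtree has a choice at step $k$ and that every choice lies in $C_k$. Taking $k=m$ proves all four statements. ∎

### 3.4. Necessary conditions

Statements 1–3 of the next result are Theorem 6 and statements 1 and 3 of Theorem 8 in [7]. Statement 4 replaces statement 2 of that theorem.

**Theorem 2.** *Consider a valuation algebra with an extension system, and any set $\Xi\subseteq\Phi$. Below, "always" means on every two-node instance with two factors, for every $\phi\in\Xi$.*

1. *If Extend-To-Global-Projection always returns a subset of $c_\phi$, then projective completability holds on $\Xi$.*
2. *If Extend-To-Subtree always returns a subset of $c_\phi$, then piecewise completability holds on $\Xi$.*
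3. *If Extend-To-Subtree always returns $c_\phi$, then total piecewise completability holds on $\Xi$.*
4. *If every run of Single-Extend-To-Subtree always succeeds, then guaranteed non-empty piecewise completability holds on $\Xi$.*

*Proof.* Let $\phi=\xi_1\times\xi_2\in\Xi$, with $X=d(\xi_1)$ and $Y=d(\xi_2)$. Assign $\xi_1$ to a root labeled $X$ and $\xi_2$ to a child labeled $Y$. This tree satisfies (1). We have $\psi'_2=\xi_2$, and $\psi'_1=\phi^{\downarrow X}$ by A5. So the first two algorithms return

$$
CO(c_{\phi^{\downarrow X}},\phi^{\downarrow Y})\qquad\text{and}\qquad CO(c_{\phi^{\downarrow X}},\xi_2),
$$

respectively, which proves statements 1–3.

The third algorithm may choose any $\mathbf x\in c_{\phi^{\downarrow X}}$ and then any element of $CO(\{\mathbf x\},\xi_2)$. If every run succeeds, then $\emptyset\neq CO(\{\mathbf x\},\xi_2)\subseteq c_\phi$ for each such $\mathbf x$. Taking the union over $\mathbf x\in A$ proves statement 4. ∎

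## 4. A counterexample to the remaining clause

Statement 2 of Theorem 8 in [7] asserts that guaranteed non-empty piecewise completability holds as soon as Extend-To-Subtree always returns a non-empty set of solutions. The two-node test does give $\emptyset\ne CO(c_{\phi^{\downarrow X}},\xi_2)\subseteq c_\phi$. However, this says that *some* partial solution can be completed, whereas the property requires that *each* one can. The following example shows that no other argument can close the gap.

**Counterexample 1.** *There is a valuation algebra with an extension system in which Extend-To-Subtree returns a non-empty set of solutions on every instance, but guaranteed non-empty piecewise completability fails on $\Phi$.*

*Proof.* Let $U=\{u,v\}$ consist of two variables with values in $\{0,1\}$. A valuation is a pair $(X,t)$ with domain $X\subseteq U$ and *type* $t\in\{0,1\}$. Define

$$
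(X,t)\times(Y,t')=(X\cup Y,\max(t,t')),\qquad (X,t)^{\downarrow Z}=(Z,t).
$$

Axioms A1–A6 are immediate, and $(\emptyset,0)$ is the identity.

Let $c_{(X,0)}$ contain only the all-zero tuple, which is $\diamond$ when $X=\emptyset$, and let $c_{(X,1)}=\Omega_X$. Put

$$W_\xi^Z(\mathbf x)=\{\mathbf z\in\Omega_{d(\xi)-Z}\mid\langle\mathbf x,\mathbf z\rangle\in c_\xi\}.$$

The solutions of $\xi^{\downarrow Y}$ are exactly the restrictions of the solutions of $\xi$. Hence (3) holds, in fact for every $\mathbf x$.

Take any instance for any $\phi$. Every valuation is solved by its all-zero tuple, so the output of Extend-To-Subtree contains the all-zero tuple. If $\phi$ has type 1, every tuple in the output is a solution. If $\phi$ has type 0, then so do all its factors and all the $\psi'_k$, and only zeros are ever appended. In both cases the output is a non-empty subset of $c_\phi$.

Now let $\xi_1=(\{u\},1)$ and $\xi_2=(U,0)$. The tuple $u\mapsto1$ solves $(\xi_1\times\xi_2)^{\downarrow\{u\}}=(\{u\},1)$, but it has no completion to $\xi_2$. ∎

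The set $\Xi=\Phi$ contains all projections and all factors of its members, so the example meets every hypothesis of Theorem 8 in [7].

The clause becomes true if we also require that Extend-To-Subtree meet no dead end, that is, that every tuple it holds before a step has a completion at that step. Those tuples are exactly the ones that runs of Single-Extend-To-Subtree can hold, so this is statement 4 of Theorem 2.

## 5. Conclusions

On a minimally labeled covering join tree, the projection of $\phi$ to the first $k$ labels is the product of $\psi'_k$ and a valuation on the first $k-1$ labels. This one fact reduces the correctness of the three algorithms to the case of two factors. Table 2 lists the resulting equivalences. The first three rows are due to [7], and the last one corrects the clause refuted in Section 4.

| Completability property on $\Xi$ | Equivalent behavior on all instances for all $\phi\in\Xi$ |
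|---|---|
| Projective | Extend-To-Global-Projection returns $c_\phi$ |
| Piecewise | Extend-To-Subtree returns a subset of $c_\phi$ |
| Total piecewise | Extend-To-Subtree returns $c_\phi$ |
| Guaranteed non-empty piecewise | Every run of Single-Extend-To-Subtree succeeds |

*Table 2: The equivalences given by Theorems 1 and 2, for projection-closed $\Xi$.*
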